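\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Risk measures that minimize a rank-dependent loss,\\ and the coherence of generalized extremiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
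\maketitle

\begin{abstract}
Generalized extremiles minimize an expected loss in which each outcome is weighted according to its rank. We ask which risk measures arise as smallest minimizers when the loss is a Borel function of the outcome, the candidate value and the rank, subject to an integrability bound. Risk measures are law invariant, monotone, translation invariant and defined on all bounded random variables. For losses that are locally Lipschitz in the candidate value, we obtain exactly the rank-dependent shortfalls. The loss can then be replaced by a convex and shift invariant one, and risk aversion forces the risk measure to be convex. No convexity, strict monotonicity or continuity in distribution is assumed. The shortfall representation can fail without the Lipschitz condition. Positively homogeneous risk measures do not need it: those that arise are the quantiles and the $L^r$-quantiles with two rank weights. This answers, for locally bounded Borel losses, a question of Debrauwer, Gijbels and Herrmann. Apart from the essential supremum, a generalized extremile is coherent if and only if the distortion is convex and the loss generates an expectile of level at least $1/2$.
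\end{abstract}

\section{Introduction}\label{sec:intro}

Many tail functionals are defined through minimization. The $\delta$th quantile and the $\delta$th expectile of a random variable $X$ minimize
\[
c\mapsto \E\big[\,|\delta-1_{\{X\le c\}}|\,|X-c|^r\big]
\]
for $r=1$ and $r=2$, respectively \citep{KB78,NP87}. General exponents $r>1$ give the $L^r$-quantiles of \cite{Chen96}. The extremiles of \cite{DGS19} use the ordinary square loss and place the asymmetry in a weight that depends on the rank $F_X(X)$.

\cite{DGH24} combine the two constructions. Take a loss $\ell$ and a distribution function $D$ on $[0,1]$ with density $d$. Let $X_D$ have distribution function $D\circ F_X$, and let $q_X$ be the quantile function of $X$. Their \emph{generalized extremile} is a minimizer of
\begin{equation}\label{eq:ge}
c\mapsto\E[\ell(X_D,c)]=\int_0^1 d(u)\,\ell(q_X(u),c)\dd u ,
\end{equation}
which equals $\E[d(F_X(X))\ell(X,c)]$ when $F_X$ is continuous. They show that a shift invariant and homogeneous loss gives an affine equivariant functional. Using \cite{LSW21}, they also show that a convex $D$ preserves coherence. The first question in their concluding section is which pairs $(D,\ell)$ give a coherent risk measure.

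We treat this as part of a broader problem. Let the loss depend on the rank in an arbitrary way, and put
\begin{equation}\label{eq:S}
S(q,c)=\int_0^1 L(q(u),c,u)\dd u .
\end{equation}
Which monotone and translation invariant functionals $\rho$ of bounded random variables can be written as the smallest minimizer of $S(q_X,\cdot)$? We assume that $L$ is Borel and satisfies an integrability bound. It need not be convex, shift invariant or of product form. Our contributions are the following.

\begin{enumerate}
\item If $L$ is locally Lipschitz in $c$, with a constant integrable in $u$, then $\rho$ is a \emph{rank-dependent shortfall},
\begin{equation}\label{eq:short}
\rho(X)=\min\Big\{c:\int_0^1\psi(q_X(u)-c,u)\dd u\le0\Big\},
\end{equation}
where $\psi$ is nondecreasing in its first argument. Every such risk measure occurs, and it comes from a convex and shift invariant loss (Theorem \ref{thm:main}). The Lipschitz condition cannot be omitted (Proposition \ref{prop:example}).
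\item If $\rho$ is positively homogeneous, no Lipschitz condition is needed. Then $\rho(X)$ is a quantile, or it is the root $c$ of
\begin{equation}\label{eq:power}
\int_0^1a(u)(q_X(u)-c)_+^p\dd u=\int_0^1b(u)(q_X(u)-c)_-^p\dd u
\end{equation}
for an exponent $p>0$ and two nonnegative weights $a,b$ (Theorem \ref{thm:hom}).
\item A rank-dependent shortfall that respects the increasing convex order is convex (Theorem \ref{thm:averse}). With item 2 this gives the coherent case. Apart from the essential supremum, it is \eqref{eq:power} with $p=1$ and nondecreasing weights $b\le a$. For \eqref{eq:ge}, this leaves the expectiles of $X_D$ with level at least $1/2$ and $D$ convex (Corollaries \ref{cor:coh} and \ref{cor:pairs}).
\end{enumerate}

When $L$ does not depend on $u$, these are questions about elicitability \citep{Gneiting11}. In that setting \cite{Weber06} and \cite{BB15} obtain shortfall representations under additional conditions, \cite{DBBZ16} treat convex risk measures, and \cite{Ziegel16} singles out the expectiles among coherent ones. These arguments use the convexity of level sets under mixtures of distributions. That property is lost once ranks enter, as Expected Shortfall shows.

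The families in our answer have appeared before. \cite{MC18} introduced shortfalls with two distortions, which include \eqref{eq:power}, and gave conditions for their convexity and coherence. \cite{BMWW24} axiomatize expectiles with two probability measures on the state space. In decision theory, \cite{CE89}, corrected in \cite{CEW93}, derive an implicit rank-linear representation from separability axioms for continuous and strictly monotone preferences. Formula \eqref{eq:short} is the translation invariant form of that representation. These works start from a formula or from axioms. Here we show that minimizing a rank-dependent loss already forces these forms. We assume neither strict monotonicity, which would exclude Expected Shortfall, nor continuity in distribution, which would exclude quantiles.

Section \ref{sec:setting} contains the definitions and examples. The three classification theorems are stated in Section \ref{sec:class} and applied to coherence in Section \ref{sec:appl}. Section \ref{sec:concl} discusses their scope, and their proofs are in the Appendices.

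\section{Rank-dependent losses and their properties}\label{sec:setting}

\subsection{Risk measures and losses}

Random variables are bounded and defined on an atomless probability space. Their distributions may have atoms. Let $\cQ$ be the set of their quantile functions, that is, the bounded, nondecreasing and left-continuous functions on $(0,1)$. We put $q(1)=\sup q$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A \emph{step function} is an element of $\cQ$ with finitely many values.

\begin{definition}
A \emph{risk measure} is a map $\rho:\cQ\to\R$ such that $\rho(0)=0$, $\rho(q+c)=\rho(q)+c$ for $c\in\R$, and $\rho(q)\le\rho(q')$ for $q\le q'$. We write $\rho(X)=\rho(q_X)$. The risk measure is
\begin{enumerate}
\item \emph{positively homogeneous} if $\rho(\lambda q)=\lambda\rho(q)$ for $\lambda>0$;
\item \emph{convex} if $X\mapsto\rho(X)$ is convex, and \emph{coherent} if it is convex and positively homogeneous;
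\item \emph{risk averse} if $\rho(q)\le\rho(q')$ whenever $\int_t^1q\le\int_t^1q'$ for all $t\in[0,1)$.
\end{enumerate}
\end{definition}

Every risk measure satisfies $|\rho(q)-\rho(q')|\le\sup|q-q'|$. Every convex risk measure is risk averse \citep{BM06,JST06}, and the converse is false \citep{MW20}. Since $\int_t^1q'\ge(1-t)\int_0^1q'$, a risk averse $\rho$ satisfies
\begin{equation}\label{eq:mean}
\rho(q+q')\ge\rho(q)+\int_0^1q'(u)\dd u,\qquad q,q'\in\cQ .
\end{equation}

\begin{definition}
A \emph{rank-dependent loss} is a Borel function $L:\R\times\R\times(0,1)\to\R$ that satisfies Assumption \textbf{(A1)} below. It \emph{generates} $\rho$ if, for every $q\in\cQ$, the number $\rho(q)$ is the smallest minimizer of the function $S(q,\cdot)$ in \eqref{eq:S}.
\end{definition}

\begin{itemize}
\item[\textbf{(A1)}] For every $K$ there is an integrable $w_K:(0,1)\to[0,\infty)$ such that $|L(x,c,u)|\le w_K(u)$ for $|x|,|c|\le K$.
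\item[\textbf{(A2)}] The $w_K$ can be chosen so that also $|L(x,c,u)-L(x,c',u)|\le w_K(u)|c-c'|$ for $|x|,|c|,|c'|\le K$.
\end{itemize}

Assumption \textbf{(A2)} is imposed only where stated. It follows from \textbf{(A1)} when $L$ is convex in $c$. The loss $d(u)\ell(x,c)$ in \eqref{eq:ge} satisfies \textbf{(A1)} whenever $\ell$ is Borel and locally bounded. Taking the smallest minimizer covers both unique minimizers and quantiles.

\subsection{Ties and lower semicontinuity}

A change of $q$ on a small set hardly affects the expected loss, although it may move the minimizer a long way. The next lemma records two consequences.

\begin{lemma}\label{lem:ties}
Let a rank-dependent loss generate the risk measure $\rho$. Let $q\in\cQ$, and let $(q_k)$ and $(q'_k)$ be uniformly bounded sequences in $\cQ$.
\begin{itemize}
\item[(i)] If $q_k$ and $q'_k$ equal $q$ outside sets whose measure tends to zero, and $\rho(q_k)\le c\le\rho(q'_k)$ for all $k$, then $c$ minimizes $S(q,\cdot)$.
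\item[(ii)] If $q_k\to q$ almost everywhere, then $\liminf\rho(q_k)\ge\rho(q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Some convex combination $\tilde q_k$ of $q_k$ and $q'_k$ has risk $c$. Thus $S(\tilde q_k,c)\le S(\tilde q_k,c')$ for every $c'$, and \textbf{(A1)} allows passage to the limit.

(ii) Otherwise $\rho(q_k)\le\rho(q)-2\varepsilon$ along a subsequence, for some $\varepsilon>0$. Apply (i) to $\min(q,q_k+\varepsilon)$ and the constant sequence $q$. It makes $\rho(q)-\varepsilon$ a minimizer, although $\rho(q)$ is the smallest one.
\end{proof}

\subsection{Examples}

For functions $\psi$ or $\phi$ of $(x,u)$, the corresponding capital letter denotes the integral along a quantile function. For instance, $\Psi(q)=\int_0^1\psi(q(u),u)\dd u$.

\begin{definition}
A risk measure $\rho$ is a \emph{rank-dependent shortfall} if there is a Borel function $\psi:\R\times(0,1)\to\R$, nondecreasing and left-continuous in $x$ and integrable in $u$ for each $x$, such that
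\[
\rho(q)\le0\iff\Psi(q)\le0,\qquad q\in\cQ .
\]
We then say that $\psi$ \emph{represents} $\rho$, and \eqref{eq:short} holds.
\end{definition}

\begin{definition}\label{def:power}
Let $p>0$, and let $a,b\ge0$ be integrable on $(0,1)$. Put $A(t)=\int_t^1a$ and $B(t)=\int_0^tb$, and assume $A(t)B(t)>0$ for some $t$. We denote the root $c$ of \eqref{eq:power} by $e_{p,a,b}(X)$.
\end{definition}

For such a $t$, the left side of \eqref{eq:power} is strictly decreasing for $c<q_X(t)$, and the right side is strictly increasing for $c>q_X(t)$. Their difference is therefore continuous and strictly decreasing from $+\infty$ to $-\infty$. Hence the root exists and is unique, and $e_{p,a,b}$ is a positively homogeneous risk measure. Table \ref{tab:ex} lists it with some familiar cases.

\begin{table}[htb]
\centering
\caption{Risk measures, generating losses and representing functions.}\label{tab:ex}
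\medskip
\begin{tabular}{l|l|l}
\hline
risk measure & $L(x,c,u)$ & $\psi(x,u)$\\
\hline
quantile $q_X(\alpha)$, $0<\alpha\le1$ & $1_{\{u\le\alpha\}}(x-c)_+$ & $1_{\{u\le\alpha,\,x>0\}}$\\[0.5ex]
$\E[X_D]$ (e.g.\ extremiles) & $d(u)(x-c)^2$ & $d(u)x$\\[0.5ex]
$\delta$th expectile of $X_D$ & $d(u)|\delta-1_{\{x\le c\}}|(x-c)^2$ & $d(u)(\delta x_+-(1-\delta)x_-)$\\[0.5ex]
$\log\E[\exp X_D]$ & $d(u)(e^{x-c}-(x-c))$ & $d(u)(e^x-1)$\\[0.5ex]
$e_{p,a,b}(X)$ & $a(u)(x-c)_+^{p+1}+b(u)(x-c)_-^{p+1}$ & $a(u)x_+^p-b(u)x_-^p$\\
\hline
\end{tabular}
\end{table}

\section{Classification}\label{sec:class}

\subsection{General risk measures}

\begin{theorem}\label{thm:main}
For a risk measure $\rho$ the following are equivalent.
\begin{itemize}
\item[(i)] It is generated by a rank-dependent loss that satisfies \textbf{\textup{(A2)}}.
\item[(ii)] It is a rank-dependent shortfall.
\item[(iii)] It is generated by a rank-dependent loss $L(x,c,u)=L_0(x-c,u)$ with $L_0(\cdot,u)$ convex.
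\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:main}. It starts from the first-order condition, following \cite{Osband85}. This gives an integral functional that vanishes on the boundary of $\{\rho\le0\}$, but that may be nonmonotone and have the wrong sign elsewhere. The main step shows that the functional stays constant on this boundary when all its increments in $x$ are replaced by their absolute values.

Some regularity of the loss is necessary.

\begin{proposition}\label{prop:example}
The risk measure $\rho(q)=\inf_{0<u<1}\{q(u)-\log u\}$ is generated by a rank-dependent loss, with a unique minimizer for every $q$. It is not a rank-dependent shortfall.
\end{proposition}

\begin{proof}
Take $L(x,c,u)=-c+2u^{-1}1_{\{x-c<\log u\}}$, which satisfies \textbf{(A1)} with $w_K=K+2e^{2K}$. For $c\le\rho(q)$ we have $S(q,c)=-c$. Let $c>\rho(q)$. If $\eta=c-q(u_0)+\log u_0>0$, the indicator equals one along $q$ on $(u_0e^{-\eta},u_0]$, so $S(q,c)\ge-c+2\eta$. Optimizing over $u_0$ gives $S(q,c)\ge c-2\rho(q)>S(q,\rho(q))$.

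Let $q_{s,t}$ take the values $\log\frac13$, $\log\frac23$ and $1$ on $(0,s]$, $(s,t]$ and $(t,1)$. Then $\rho(q_{s,t})\le0$ if and only if $s\ge\frac13$ or $t\ge\frac23$. If $\psi$ represented $\rho$, then $\Psi(q_{s,t})$ would be a continuous function of $s$ plus a continuous function of $t$. It would vanish at the boundary points $(\frac13,\frac12)$, $(\frac14,\frac23)$ and $(\frac13,\frac23)$. Hence it would vanish at $(\frac14,\frac12)$, where $\rho$ is positive.
\end{proof}

\subsection{Positively homogeneous risk measures}

Under positive homogeneity the loss can be smoothed by averaging over changes of location and scale, and \textbf{(A2)} is no longer needed.

\begin{theorem}\label{thm:hom}
A positively homogeneous risk measure $\rho$ is generated by a rank-dependent loss if and only if one of the following holds.
\begin{itemize}
\item[(a)] There is an $\alpha\in(0,1]$ such that $\rho(q)=q(\alpha)$ for all $q\in\cQ$.
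\item[(b)] We have $\rho=e_{p,a,b}$ for some $p,a,b$ as in Definition \ref{def:power}.
\end{itemize}
In case (b) the weights can be chosen to vanish almost everywhere outside an interval $(t_1,t_2)$ on which $A$ and $B$ are positive. If the loss is $d(u)\ell(x,c)$ with $d$ a probability density, they can moreover be chosen as $a=\delta d$ and $b=(1-\delta)d$ with $\delta\in(0,1)$.
\end{theorem}

The proof is in Appendix \ref{app:hom}. By Table \ref{tab:ex}, every risk measure in the theorem comes from a shift invariant and homogeneous loss. For monotone functionals this is a converse to the equivariance result of \cite{DGH24}.

\subsection{Risk averse risk measures}

\begin{theorem}\label{thm:averse}
For a rank-dependent shortfall $\rho$ the following are equivalent.
\begin{itemize}
\item[(i)] It is risk averse.
\item[(ii)] It is convex.
\item[(iii)] It is represented by $\psi(x,u)=\int_0^x\theta(y,u)\dd y$, where $\theta\ge0$ is finite, nondecreasing in each argument and integrable in $u$ for each $y$.
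\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:averse}. By Theorem \ref{thm:main}, the result applies to every risk measure generated by a loss satisfying \textbf{(A2)}. Condition (iii) parallels the description of risk aversion in rank-dependent utility by \cite{CKS87}.

\section{Applications to coherence}\label{sec:appl}

Neither corollary in this section requires \textbf{(A2)}.

\begin{corollary}\label{cor:coh}
The coherent risk measures generated by a rank-dependent loss are exactly the essential supremum and the functionals $e_{1,a,b}$ with $a,b$ nondecreasing and integrable, $0\le b\le a$ and $\int_0^1b>0$. For such weights,
\begin{equation}\label{eq:kus}
e_{1,a,b}(q)=\max_{0\le t\le1}\frac{\int_0^tb(u)q(u)\dd u+\int_t^1a(u)q(u)\dd u}{B(t)+A(t)} .
\end{equation}
\end{corollary}

\begin{proof}
These functionals are generated by the losses in Table \ref{tab:ex}. The essential supremum is coherent, and $e_{1,a,b}$ is coherent by Theorem \ref{thm:averse} with $\theta(y,u)=a(u)1_{\{y>0\}}+b(u)1_{\{y\le0\}}$.

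Conversely, let $\rho$ be coherent and generated by a rank-dependent loss. It is risk averse, and Theorem \ref{thm:hom} applies. A quantile of level $\alpha<1$ gives risk zero to $1_{(\alpha,1)}$, contrary to \eqref{eq:mean}. So case (a) gives only the essential supremum.

In case (b), choose the weights as in Theorem \ref{thm:hom} and put $\psi(x,u)=a(u)x_+^p-b(u)x_-^p$. Since $B(t)>0$ for $t>t_1$, functions with $\rho(q)\le0$ can be arbitrarily large at any given $u>t_1$. Lemma \ref{lem:shape} therefore shows that, apart from a null set of $u\in(t_1,1)$, the function $\psi(\cdot,u)$ is convex on $\R$ and its left derivative is nondecreasing in $u$. Each weight is positive on a subset of $(t_1,1)$ of positive measure. Convexity on the positive half-line gives $p\ge1$, and convexity on the negative half-line gives $p\le1$. Convexity at zero then gives $b\le a$. Finally, $a$ and $b$ vanish on $(0,t_1)$ and are nondecreasing on $(t_1,1)$, up to null sets.

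For \eqref{eq:kus}, note that $b\le a$ gives $\Psi(q-c)=\max_t\{\int_0^tb\,(q-c)+\int_t^1a\,(q-c)\}$.
\end{proof}

The case $a=b$ gives the spectral risk measures. Up to mixing with the essential supremum, these are the comonotonically additive coherent risk measures \citep{Kusuoka01}. Constant weights give the expectiles, which are the elicitable ones \citep{Ziegel16}.

\begin{remark}
Corollary \ref{cor:coh} gives a test on three-point distributions. Let $q_y$ take the values $0$, $y$ and $1$ with fixed positive probabilities, where $0<y<1$. By \eqref{eq:power}, the function $y\mapsto e_{1,a,b}(q_y)$ is piecewise affine with at most one kink, and at a kink its value is $y$. The average of two expectiles with distinct levels in $(1/2,1)$ has two kinks. The risk measure $\E X+\lambda\E(X-\E X)_+$, with $0<\lambda\le1$, has a kink at which its value exceeds $y$. Both are coherent, so neither is generated by any rank-dependent loss.
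\end{remark}

We now return to the pairs $(D,\ell)$.

\begin{corollary}\label{cor:pairs}
Let $D$ be an absolutely continuous distribution function on $[0,1]$, and let $\ell$ be Borel and locally bounded. Suppose that \eqref{eq:ge} has a smallest minimizer $e(X)$ for every bounded $X$.
\begin{itemize}
\item[(i)] The functional $e$ is a positively homogeneous risk measure if and only if it is a quantile $q_X(\alpha)$ with $\alpha\in(0,1]$, or the $\delta$th $L^r$-quantile of $X_D$ with $r>1$ and $\delta\in(0,1)$.
\item[(ii)] It is coherent if and only if either it is the essential supremum, or $D$ is convex and $e(X)$ is the $\delta$th expectile of $X_D$ for a fixed $\delta\in[1/2,1)$.
\end{itemize}
The essential supremum does not occur if the minimizers are unique.
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{thm:hom} with $r=p+1$. For (ii), apply the proof of Corollary \ref{cor:coh} to $a=\delta d$ and $b=(1-\delta)d$. Its conditions become $p=1$, $\delta\ge1/2$ and $d$ nondecreasing up to a null set. If $e$ is the essential supremum, Lemma \ref{lem:ties}(i) with $q=q_k=0$ and $q'_k=1_{(1-1/k,1)}$ makes every $c\in[0,1]$ a minimizer for $X=0$.
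\end{proof}

\begin{remark}
Because $D$ is continuous, every bounded distribution is the law of some $X_D$. The expectile condition in (ii) thus says that $\ell$ by itself generates the $\delta$th expectile, and it does not involve $D$. So, apart from the essential supremum, neither ingredient can compensate for the other. No distortion makes the Huber loss, or the Esscher loss with nonzero parameter, produce a coherent risk measure.
\end{remark}

\section{Concluding remarks and further discussion}\label{sec:concl}

Rank-dependent losses allow much freedom, but the risk measures they generate are restricted. Under \textbf{(A2)}, nonconvex losses and losses without shift invariance add no new risk measures. Under positive homogeneity, only quantiles and two-weight power functionals remain.

This also matters for estimation. The empirical version of \eqref{eq:S}, obtained by inserting the empirical quantile function, has as its smallest minimizer the value of $\rho$ at that function. Under \textbf{(A2)} this estimator is the first point at which the nonincreasing function
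\[
c\mapsto\sum_{i=1}^n\int_{(i-1)/n}^{i/n}\psi(X_{i:n}-c,u)\dd u
\]
becomes nonpositive, even if the original loss has several local minima. Here $X_{i:n}$ are the order statistics.

Our results require the loss to generate $\rho$ on all bounded distributions, including discrete ones. On a larger domain they describe the restriction to bounded random variables, and they say nothing about small parametric models. Generalized extremiles that are not monotone or not translation invariant are not covered. We do not know whether \textbf{(A2)} can be weakened to continuity in Theorem \ref{thm:main}.

\appendix
\bigskip
\noindent{\Large\textbf{Appendices}}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Assume (ii) and put $L(x,c,u)=\int_0^{x-c}\psi(y,u)\dd y$. This loss satisfies \textbf{(A1)}, and $S(q,\cdot)$ is convex with right derivative $-\Psi(q-c)$. Its smallest minimizer is \eqref{eq:short}, which proves (iii). We have already noted that (iii) implies (i).

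Assume (i). Put $\cA=\{q\in\cQ:\rho(q)\le0\}$ and
\begin{equation}\label{eq:m}
m_+(u)=\sup\{q(u):q\in\cA\},\qquad m_-(u)=\inf\{q(u):q\in\cQ\setminus\cA\}.
\end{equation}
These functions are nondecreasing and possibly infinite, and $m_-\le0\le m_+$.

\subsubsection*{Step 1: averaged derivatives}

Let $V(x,c,u)$ be minus the derivative of $L(x,\cdot,u)$ at $c$ where it exists, and zero elsewhere. This is a Borel function. For an interval $I\subset[-1,1]$ with rational endpoints put
\[
\phi_I(x,u)=\int_IV(x+c,c,u)\dd c .
\]
By \textbf{(A2)}, $|\phi_I(x,u)|\le2w_{K+2}(u)$ for $|x|\le K$.

Call $x\in\R$ \emph{regular} if $L(x+c,\cdot,u)$ is differentiable at $c$ for almost every $(c,u)$, and the sets $\{m_+=x\}$ and $\{m_-=x\}$ are null. By \textbf{(A2)} and Fubini's theorem, almost every $x$ is regular.

Let $q$ be a step function with rational values and jump points and with $\rho(q)>0$. Put $z=q-\rho(q)$ and $s_0=\min(\rho(q),1)$. For every $r$ we have $S(z+r,r-s_0)>S(z+r,r)$, because $r$ is the smallest minimizer. Write the difference as an integral of $V$ and integrate over $r\in[0,1]$. This gives
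\[
\int_0^{s_0}\int_{-s}^{1-s}\int_0^1V(z(u)+s+c,c,u)\dd u\dd c\dd s>0 .
\]
Choose $s\in(0,s_0)$ such that the inner double integral is positive and all values of $q^*=z+s$ are regular. Approximating $[-s,1-s]$ by a rational interval, we get
\begin{equation}\label{eq:witness}
q^*<q,\qquad\rho(q^*)>0,\qquad\Phi_I(q^*)>0\ \text{ for some } I .
\end{equation}
We call $q^*$ the \emph{witness} of $q$. There are countably many witnesses. Fix a countable dense set $Y\subset\R$ of regular numbers that contains all their values, and let $\cS$ be the set of step functions with values in $Y$.

\subsubsection*{Step 2: the boundary of $\cA$}

A \emph{grid} is a set $\by=\{y_0<\dots<y_k\}\subset Y$ with $y_0<0<y_k$. For $v$ in $\Delta=\{v\in\R^k:v_1\le\dots\le v_k\}$ put
\[
q_v(u)=y_0+\sum_{j=1}^k(y_j-y_{j-1})1_{\{u>v_j\}},\qquad
t(v)=\inf\{t:q_{v+t\one}\in\cA\},\qquad\pi(v)=v+t(v)\one ,
\]
where $\one=(1,\dots,1)$. As $t$ increases, $q_{v+t\one}$ decreases from the constant $y_k$ to the constant $y_0$, so $t(v)$ is finite. The function $t$ is nonincreasing and satisfies $t(v+s\one)=t(v)-s$. Hence it is Lipschitz. As a function of $v_i$ alone, $\pi_i$ is nondecreasing and every other $\pi_j$ is nonincreasing.

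Let $\cZ_\by=\{q_{\pi(v)}:v\in\Delta\}$, and let $\cZ$ be the union of these sets over all grids. We need three facts.
\begin{itemize}
\item[(Z1)] If $\by\subset\by'$, then $\cZ_\by\subset\cZ_{\by'}$.
\item[(Z2)] Every $q\in\cS\cap\cA$ lies below an element of $\cZ$, and every $q\in\cS\setminus\cA$ lies above one.
\item[(Z3)] Every $q\in\cZ$ satisfies $m_-<q<m_+$ almost everywhere, and $\Phi_I(q)=0$ for all $I$.
\end{itemize}
For (Z1), repeat a coordinate of $v$ for each new interior grid point. For new exterior points, place the jumps so far to the left or right that they play no role for $t$ near $t(v)$. For (Z2), write $q=q_v$ and note that $t(v)\le0$ in the first case and $t(v)\ge0$ in the second.

For (Z3), let $q=q_{\pi(v)}$. The functions $q_{\pi(v)+\varepsilon\one}\in\cA$ and $q_{\pi(v)-\varepsilon\one}\notin\cA$ equal $q$ outside sets of measure at most $k\varepsilon$. Thus $m_-\le q\le m_+$ almost everywhere, and regularity makes both inequalities strict almost everywhere. By Lemma \ref{lem:ties}(i), every $c\in\R$ minimizes $S(q+c,\cdot)$. For almost every $c$, regularity and \textbf{(A2)} allow differentiation under the integral, so $\int_0^1V(q(u)+c,c,u)\dd u=0$. Integration over $c\in I$ gives $\Phi_I(q)=0$.

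\subsubsection*{Step 3: passing to absolute values}

Fix $I$ and a grid $\by$. Put $h_j=\phi_I(y_j,\cdot)-\phi_I(y_{j-1},\cdot)$ on $(0,1)$, and $h_j=0$ elsewhere. By (Z3), the function
\[
v\mapsto\sum_{j=1}^k\int_{\pi_j(v)}^\infty h_j(u)\dd u
\]
is constant on $\Delta$. Along each coordinate segment the $\pi_j$ are monotone and Lipschitz. So each summand is absolutely continuous there and the chain rule holds almost everywhere. The same is true with $|h_j|$ in place of $h_j$.

Put $\sigma_i=-\partial t/\partial v_i\ge0$, so that $\partial\pi_j/\partial v_i=1_{\{i=j\}}-\sigma_i$. For almost every $v$ we obtain
\[
h_i(\pi_i(v))=\sigma_i(v)\sum_{j=1}^kh_j(\pi_j(v)),\qquad i=1,\dots,k .
\]
The numbers $h_i(\pi_i(v))$ are therefore all nonnegative or all nonpositive, and the same identities hold for their absolute values. Consequently $\sum_j\int_{\pi_j(v)}^\infty|h_j|$ has vanishing partial derivatives almost everywhere. It is continuous, and absolutely continuous along coordinate segments, so it is constant on $\Delta$. In other words,
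\begin{equation}\label{eq:N}
N_\by(q)=\int_0^1\sum_{j\ge1:\,y_j\le q(u)}|h_j(u)|\dd u\quad\text{is constant on }\cZ_\by .
\end{equation}

\subsubsection*{Step 4: monotonicity in the outcome}

We claim that, for almost every $u$, the function $\phi_I(\cdot,u)$ is monotone on $Y_u=Y\cap(m_-(u),m_+(u))$.

Fix $x<x'<x''$ in $Y$. Put $h'=\phi_I(x',\cdot)-\phi_I(x,\cdot)$ and $h''=\phi_I(x'',\cdot)-\phi_I(x',\cdot)$, extended by zero outside $(0,1)$. Let $u_0<u_1$ belong to the interval $\{u:m_-(u)<x,\ x''<m_+(u)\}$. Consider the grid $\by=\{y_0,x,x'',y_3\}$ with $-y_0$ and $y_3$ large.

For $v=(u_0,u_0,1)$, the function $q_v$ jumps from $y_0$ to $x''$ at $u_0$. It lies below an element of $\cA$ by \eqref{eq:m}, so $\pi_2(v)\le u_0$. For $v'=(0,u_1,u_1)$, the function $q_{v'}$ jumps from $x$ to $y_3$ at $u_1$. It lies above an element of $\cQ\setminus\cA$, so $\pi_2(v')\ge u_1$.

By \eqref{eq:N} and (Z1), the difference $N_{\by\cup\{x'\}}-N_\by$ takes the same value at $q_{\pi(v)}$ and $q_{\pi(v')}$. This means that
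\[
\int_{\pi_2(v)}^{\pi_2(v')}\big(|h'|+|h''|-|h'+h''|\big)\dd u=0 .
\]
Hence $h'h''\ge0$ almost everywhere on $(u_0,u_1)$. There are countably many triples $x,x',x''$, and a function that is monotone on every three-point set is monotone. The claim follows.

\subsubsection*{Step 5: construction of $\psi$}

For $u$ as in Step 4, let $\phi_I^\sharp(\cdot,u)$ equal $\phi_I(\cdot,u)$ on $Y_u$ if that function is nondecreasing there, and $-\phi_I(\cdot,u)$ otherwise. Extend it to $Y$ by its supremum to the right of $Y_u$ and by its infimum to the left. Put $\phi_I^\sharp(\cdot,u)=0$ for the remaining $u$, and when $Y_u$ is empty. Since $Y$ is countable, $\phi_I^\sharp$ is Borel. Since $m_-\le0\le m_+$, we have $|\phi_I^\sharp(y,u)|\le2w_{K+3}(u)$ for $|y|\le K$.

For $q,q'\in\cZ_\by$, Step 4 and (Z3) give $\Phi_I^\sharp(q)-\Phi_I^\sharp(q')=N_\by(q)-N_\by(q')=0$. By (Z1), $\Phi_I^\sharp$ equals a constant $k_I$ on all of $\cZ$. These constants are bounded uniformly in $I$. By (Z2), we have $\Phi_I^\sharp\le k_I$ on $\cS\cap\cA$ and $\Phi_I^\sharp\ge k_I$ on $\cS\setminus\cA$.

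Enumerate the intervals as $I_1,I_2,\dots$ and define
\[
\psi_0(y,u)=1_{\{y>m_+(u)\}}+\sum_{n\ge1}2^{-n}\big(\phi_{I_n}^\sharp(y,u)-k_{I_n}\big),\qquad y\in Y .
\]
This is nondecreasing in $y$ and integrable in $u$, and $\Psi_0\le0$ on $\cS\cap\cA$.

We show that $\Psi_0(q^*)>0$ for every witness $q^*$. All terms of $\Psi_0(q^*)$ are nonnegative, and the first is positive unless $q^*\le m_+$ almost everywhere. In that case $m_-<q^*<m_+$ almost everywhere, because $q^*\notin\cA$ and its values are regular. Take $I$ from \eqref{eq:witness}, and take $z\in\cZ$ with $z\le q^*$. By (Z3),
\[
\Phi_I^\sharp(q^*)-k_I=\int_0^1|\phi_I(q^*(u),u)-\phi_I(z(u),u)|\dd u\ge\Phi_I(q^*)>0 .
\]

Finally put $\psi(x,u)=\sup\{\psi_0(y,u):y\in Y,\ y<x\}$. This function is Borel, nondecreasing and left-continuous in $x$, and integrable in $u$. If $q\in\cA$, choose $q_n\in\cS$ with $q-1/n\le q_n<q$. Dominated convergence gives $\Psi(q)=\lim\Psi_0(q_n)\le0$. If $q\notin\cA$, Lemma \ref{lem:ties}(ii) provides a step function below $q$ with rational values and jump points and with positive risk. Its witness satisfies $q^*<q$, so $\Psi(q)\ge\Psi_0(q^*)>0$. Thus $\psi$ represents $\rho$. \qed

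\section{Proof of Theorem \ref{thm:hom}}\label{app:hom}

The losses in Table \ref{tab:ex} generate the risk measures in (a) and (b). For the converse, let $L$ generate the positively homogeneous risk measure $\rho$. Put
\[
g(t)=\rho(1_{(t,1)}),\quad 0\le t\le1,\qquad J=\{t:0<g(t)<1\}.
\]
The function $g$ is nonincreasing with $g(0)=1$ and $g(1)=0$, so $J$ is an interval in $(0,1)$. Comparison with two-valued functions gives
\begin{equation}\label{eq:compare}
\begin{aligned}
&g(t)=1\text{ and }q\ge c\text{ on }(t,1)&&\Longrightarrow\quad\rho(q)\ge c,\\
&g(t)=0\text{ and }q\le c\text{ on }(0,t]&&\Longrightarrow\quad\rho(q)\le c .
\end{aligned}
\end{equation}

Suppose that $J$ is empty, and let $\alpha=\inf\{t:g(t)=0\}$. Lemma \ref{lem:ties}(ii) gives $g(\alpha)=0$, so $\alpha>0$. Since $g=1$ on $[0,\alpha)$, \eqref{eq:compare} gives $\rho(q)=q(\alpha)$. From now on $J$ is nonempty, with endpoints $t_1\le t_2$.

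\subsubsection*{Step 1: smoothing}

We use the classical device of averaging over a group. Take a smooth probability density $\kappa$ with compact support in $(0,\infty)\times\R$, and put
\[
\tilde L(x,c,u)=\iint L(\lambda x+s,\lambda c+s,u)\kappa(\lambda,s)\dd\lambda\dd s .
\]
Since $\rho(\lambda q+s)=\lambda\rho(q)+s$, each loss under the integral generates $\rho$. Hence $\tilde L$ is a rank-dependent loss that generates $\rho$. For $x\ne c$, a change of variables gives
\[
\tilde L(x,c,u)=\frac1{|x-c|}\iint L(\xi,\zeta,u)\,\kappa\Big(\frac{\xi-\zeta}{x-c},\ \zeta-c\,\frac{\xi-\zeta}{x-c}\Big)\dd\xi\dd\zeta .
\]
So $\tilde L$ is smooth in $(x,c)$ on $\{x\ne c\}$. On compact subsets of this set, each derivative is bounded by an integrable function of $u$. We replace $L$ by $\tilde L$, and note that this preserves a product form $d(u)\ell(x,c)$.

Let $\cS^*$ be the set of step functions that are negative on $(0,t]$ and positive on $(t,1)$ for some $t\in J$. Let $\cZ^*=\{q\in\cS^*:\rho(q)=0\}$. For $q\in\cS^*$ we have $\rho(-q_-)<0<\rho(q_+)$. By continuity and homogeneity,
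\begin{equation}\label{eq:scale}
\lambda q_+-q_-\in\cZ^*\quad\text{and}\quad q_+-\lambda^{-1}q_-\in\cZ^*\qquad\text{for some }\lambda>0 .
\end{equation}

Let $\cV$ be the vector space of Borel functions $\psi(x,u)$, defined for $x\neq0$, with the following properties. They are continuously differentiable in $x$. For $x$ in any compact subset of $\R\setminus\{0\}$, both $\psi$ and $\partial_x\psi$ are bounded by an integrable function of $u$. Finally, $\Psi=0$ on $\cZ^*$.

The space $\cV$ is invariant under the dilations $\psi(x,u)\mapsto\psi(\lambda x,u)$, $\lambda>0$. Put $\psi_c(x,u)=-(\partial_2L)(x+c,c,u)$, where $\partial_2$ is the derivative in the second argument. Then
\begin{equation}\label{eq:deriv}
\partial_cS(q,c)=-\Psi_c(q-c)
\end{equation}
whenever $c$ is not a value of the step function $q$. The first-order condition shows that $\psi_c\in\cV$ for every $c$.

\subsubsection*{Step 2: derivatives of elements of $\cV$ are proportional}

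A \emph{cell} is a pair $(x,I)$, where $I$ is an interval and, for some $t\in J$, either $x>0$ and $I\subset(t,1)$, or $x<0$ and $I\subset(0,t]$. It defines a linear functional on $\cV$,
\[
G_{x,I}(\psi)=\int_I\partial_x\psi(x,u)\dd u .
\]
The cell is \emph{active} if $G_{x,I}\ne0$. Two active cells are \emph{aligned} if their functionals are positive multiples of each other. We show that all active cells are aligned.

Let $q\in\cZ^*$ take the values $x_1\le\dots\le x_k$ on consecutive intervals $I_1,\dots,I_k$ that partition $(0,1)$. Regard $\rho$ as a Lipschitz function of the vector $\xi$ of values on these intervals. For nondecreasing $\xi$ near $(x_1,\dots,x_k)$ and all $\psi\in\cV$,
\[
\sum_{j=1}^k\int_{I_j}\psi(\xi_j-\rho(\xi),u)\dd u=0 .
\]
By Rademacher's theorem there are strictly increasing vectors converging to $(x_1,\dots,x_k)$ at which $\rho$ is differentiable. Along a subsequence the gradients converge to a vector $\sigma\ge0$. Differentiate the identity at these points and pass to the limit. Also differentiate $\Psi(\lambda q)=0$ at $\lambda=1$. We obtain
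\begin{equation}\label{eq:tangent}
G_{x_i,I_i}=\sigma_i\sum_{j=1}^kG_{x_j,I_j}\quad(i=1,\dots,k),\qquad\qquad\sum_{j=1}^kx_jG_{x_j,I_j}=0 .
\end{equation}

First let $q\in\cZ^*$ have two values $x_1<0<x_2$ and its jump at $t$. By \eqref{eq:scale}, we can prescribe $t\in J$ and either one of the values. Apply \eqref{eq:tangent} to refinements of the partition. Every active cell $(x_1,I)$ with $I\subset(0,t]$, or $(x_2,I)$ with $I\subset(t,1)$, has as its functional a positive multiple of $G_{x_1,(0,t]}+G_{x_2,(t,1)}$. If this sum is nonzero, both summands are nonzero by the second identity in \eqref{eq:tangent}. Hence active cells with the same value $x$ are aligned, and each active cell is aligned with one whose value has the opposite sign.

Next let $0<x<x'$, and let $(x,I)$ be active. Split $I$ into a left part $I'$ and a right part $I''$ such that $(x,I')$ and $(x,I'')$ are both active. This is possible by halving a nonzero integral $G_{x,I}(\psi)$. By dilation invariance, $(x',I'')$ is active. By \eqref{eq:scale}, some $q\in\cZ^*$ equals $x$ on $I'$ and $x'$ on $I''$, up to endpoints. So $(x,I')$ and $(x',I'')$ are aligned, by \eqref{eq:tangent}. The argument for two negative values is symmetric. Thus all active cells are aligned.

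\subsubsection*{Step 3: the power form}

Let $t\in J$ and $c_0<c_1$. Choose a two-valued $q$ with its jump at $t$, with $\rho(q)=c_1$, and with lower value less than $c_0$. Its upper value exceeds $c_1$. Since $S(q,c_0)>S(q,c_1)$, \eqref{eq:deriv} gives a $c\in(c_0,c_1)$ with $\Psi_c(q-c)\ne0$. By \eqref{eq:scale}, changing the positive value of $q-c$ makes $\Psi_c$ vanish. Therefore
\begin{equation}\label{eq:active}
G_{x,(t,1)}(\psi_c)\ne0\quad\text{for some }x>0 .
\end{equation}

Let $\Lambda$ be the functional of a fixed active cell. By Step 2 and \eqref{eq:active}, $\Lambda(\psi_c)\ne0$ for a dense set of $c$. Put $\psi^*=\psi_c/\Lambda(\psi_c)$ for one such $c$. Every cell satisfies $G_{x,I}=G_{x,I}(\psi^*)\Lambda$ and $G_{x,I}(\psi^*)\ge0$. For $\psi\in\cV$, all the $G_{x,I}$ vanish at $\psi-\Lambda(\psi)\psi^*$. Using \eqref{eq:scale} again, we get
\begin{equation}\label{eq:onedim}
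\Psi(q)=\Lambda(\psi)\Psi^*(q),\qquad q\in\cS^*,\ \psi\in\cV .
\end{equation}

Let $\chi(\lambda)$ be the value of $\Lambda$ at the function $\psi^*(\lambda x,u)$. Then $\Psi^*(\lambda q)=\chi(\lambda)\Psi^*(q)$ on $\cS^*$. Since $\Psi^*$ does not vanish identically on $\cS^*$, the function $\chi$ is continuous and multiplicative, with $\chi(1)=1$. So $\chi(\lambda)=\lambda^p$ for some $p\in\R$.

Put $a=\partial_x\psi^*(1,\cdot)1_{(t_1,1)}$ and $b=\partial_x\psi^*(-1,\cdot)1_{(0,t_2)}$. These functions are integrable and almost everywhere nonnegative. Applying $G_{\pm1,I}$ to the dilations of $\psi^*$ gives
\[
G_{x,I}(\psi^*)=x^{p-1}\int_Ia\quad(x>0),\qquad G_{x,I}(\psi^*)=|x|^{p-1}\int_Ib\quad(x<0).
\]
The second identity in \eqref{eq:tangent} now reads
\begin{equation}\label{eq:euler}
\int_{\{q>0\}}a\,q^p=\int_{\{q<0\}}b\,|q|^p,\qquad q\in\cZ^* .
\end{equation}
In particular, with $A(t)=\int_t^1a$ and $B(t)=\int_0^tb$,
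\begin{equation}\label{eq:AB}
A(t)(1-g(t))^p=B(t)g(t)^p,\qquad t\in J .
\end{equation}
By \eqref{eq:active}, $A>0$ on $J$, and hence also $B>0$ on $J$.

\subsubsection*{Step 4: $g$ is continuous on $(0,1)$ and $p>0$}

For $0<c<1$ put $f(t,c)=\Psi^*(1_{(t,1)}-c)$. For $t\in J$, Step 3 and \eqref{eq:deriv} give
\begin{equation}\label{eq:f}
\partial_cf(t,c)=-A(t)(1-c)^{p-1}-B(t)c^{p-1},\qquad\partial_cS(1_{(t,1)},c)=-\Lambda(\psi_c)f(t,c).
\end{equation}
All terms are continuous in $t$, so \eqref{eq:f} holds on $[t_1,t_2]$. On this interval $A+B>0$, so $f(t,\cdot)$ is strictly decreasing.

Suppose that $g(t+)<g(t-)$ at some $t\in(0,1)$. Necessarily $t\in[t_1,t_2]$. By Lemma \ref{lem:ties}(i), every $c$ between these two limits minimizes $S(1_{(t,1)},\cdot)$. By \eqref{eq:f}, $f(t,c)=0$ for a dense set of such $c$, which is impossible. Thus $g$ is continuous on $(0,1)$. It follows that $J=(t_1,t_2)$, $g(t_1)=1$ and $g(t_2)=0$.

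Suppose that $p\le0$. By \eqref{eq:AB}, $B=A\cdot((1-g)/g)^p$ is then nonincreasing on $J$, and so it is a positive constant there. Since $B(0)=0$, this forces $t_1>0$. Hence $g(t)\to1$ as $t\downarrow t_1$. For $t$ close to $t_1$, \eqref{eq:f} gives
\[
0=f(t,g(t))\le f(t,\tfrac12)-A(t)\int_{1/2}^{g(t)}(1-c)^{p-1}\dd c .
\]
The right side tends to $-\infty$, a contradiction. Therefore $p>0$.

If $t_1>0$, letting $t\downarrow t_1$ in \eqref{eq:AB} gives $B(t_1)=0$. This is also true if $t_1=0$. In the same way $A(t_2)=0$. So $a$ and $b$ vanish almost everywhere outside $J$.

\subsubsection*{Step 5: identification of $\rho$}

Let $q$ be a step function, and let $c>e_{p,a,b}(q)$ not be one of its values. Then $z=q-c$ is negative on $(0,t]$ and positive on $(t,1)$ for some $t\in[0,1]$, and $\int az_+^p<\int bz_-^p$. In particular $t>t_1$. If $t\ge t_2$, then \eqref{eq:compare} gives $\rho(z)\le0$. If $t\in J$, take $\lambda$ with $\lambda z_+-z_-\in\cZ^*$. By \eqref{eq:euler} we have $\lambda>1$, so again $\rho(z)\le0$.

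Thus $\rho(q)\le e_{p,a,b}(q)$, and the reverse inequality follows symmetrically. Step functions are uniformly dense in $\cQ$, so $\rho=e_{p,a,b}$.

Finally, if $L=d(u)\ell(x,c)$, then $\psi^*$ is $d(u)$ times a function of $x$. So $a=k_1d$ on $(t_1,1)$ and $b=k_2d$ on $(0,t_2)$, with constants $k_1,k_2>0$. Since $B(t_1)=A(t_2)=0$, the density $d$ vanishes almost everywhere outside $J$. Dividing both weights by $k_1+k_2$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:averse}}\label{app:averse}

\subsubsection*{A preliminary result}

We keep the notation $\cA$ and $m_+$ from \eqref{eq:m}.

\begin{lemma}\label{lem:shape}
Let $\psi$ represent a risk averse $\rho$. There is a set $U_0\subset(0,1)$ of full measure such that $\psi(\cdot,u)$ is convex on $(-\infty,m_+(u))$ for each $u\in U_0$. Its left derivative $\theta_0$ satisfies $\theta_0(x,u)\le\theta_0(x,u')$ for $u\le u'$ in $U_0$ and $x<m_+(u)$.
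\end{lemma}

\begin{proof}
Let $U_0$ be the set of common Lebesgue points of the functions $\psi(x,\cdot)$ with $x$ rational. Take $u\le u'$ in $U_0$, and rational $x$ and $h>0$ with $x+h<m_+(u)$. For small $\eta>0$ put $s=\max(u',u+\eta)$, $I=(u,u+\eta]$ and $I'=(s,s+\eta]$.

For $t\in[s+\eta,1]$, let $q_t$ take the values $-M_0$, $x-h$, $x$, $x+h$ and $M_1$ on $(0,u]$, $I$, $(u+\eta,s]$, $(s,t]$ and $(t,1)$, respectively. By the definition of $m_+$, we have $q_1\in\cA$ for large $M_0$. By \eqref{eq:mean}, we then have $q_{s+\eta}\notin\cA$ for large $M_1$. So $\Psi(q_t)=0$ for some $t$, and this $q_t$ belongs to $\cA$.

Replace its values on $I$ and $I'$ by $x$. By risk aversion the new function is still in $\cA$, so
\[
\int_I\big(\psi(x,\cdot)-\psi(x-h,\cdot)\big)\le\int_{I'}\big(\psi(x+h,\cdot)-\psi(x,\cdot)\big).
\]
Dividing by $\eta$ and letting $\eta\downarrow0$ gives
\[
\psi(x,u)-\psi(x-h,u)\le\psi(x+h,u')-\psi(x,u').
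\]
For $u'=u$ this is midpoint convexity on the rationals. Since $\psi(\cdot,u)$ is monotone, it is convex on $(-\infty,m_+(u))$. For general $u'$, divide by $h$ and let $h\downarrow0$. This gives $\theta_0(x,u)\le\theta_0(x',u')$ for rational $x$ and $x<x'<m_+(u)$. Now let $x\uparrow x'$.
\end{proof}

\subsubsection*{Proof of the theorem}

That (ii) implies (i) was recalled in Section \ref{sec:setting}.

Assume (iii). We may take $\theta$ left-continuous in $y$, and hence Borel. For $X\ge-K$ and any uniform random variable $U$,
\[
\E[\psi(X,U)]=\int_0^1\psi(-K,u)\dd u+\int_{-K}^\infty\E[\theta(y,U)1_{\{X>y\}}]\dd y\le\Psi(q_X),
\]
because the inner expectation is at most $\int_{F_X(y)}^1\theta(y,u)\dd u$. This is the rearrangement inequality of \cite{Lorentz53}. Equality holds when $X=q_X(U)$, and such a $U$ exists on an atomless space. So $X\mapsto\Psi(q_X)$ is a maximum of convex functionals. Hence $\{X:\rho(X)\le0\}$ is convex, and translation invariance gives (ii).

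Assume (i), and let $\psi$ represent $\rho$. We first note that
\begin{equation}\label{eq:slack}
\Psi(q)<0\quad\Longrightarrow\quad\text{for each }M>0,\ \ q+M1_{(t,1)}\in\cA\ \text{ for $t$ close to }1 .
\end{equation}
Together with \eqref{eq:mean}, this shows that $\Psi(q)=0$ whenever $\rho(q)=0$. In particular $\Psi(0)=0$.

Suppose that $m_+$ is bounded. By \eqref{eq:slack}, $\Psi$ vanishes on $\cA$. If $\cA$ contained a function with a positive value, it would contain some $q=y1_{(t,1)}-M1_{(0,t]}$ with $y,M>0$ and $0<t<1$. Then
\[
\Psi(y1_{(t,1)})=\Psi(q)+\Psi(0)-\Psi(-M1_{(0,t]})=0,
\]
contrary to \eqref{eq:mean}. So $\rho$ is the essential supremum, and (iii) holds with $\theta(y,u)=1_{\{y>0\}}$.

Suppose now that $m_+(u)\to\infty$ as $u\to1$. By Lemma \ref{lem:shape}, $\theta_0$ is nondecreasing for the product order on $W=\{(x,u):u\in U_0,\ x<m_+(u)\}$. Extend it by
\[
\theta(x,u)=\sup\{\theta_0(x',u'):(x',u')\in W,\ x'\le x,\ u'\le u\}.
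\]
For fixed $x$ and all $u\in U_0$ close to $1$, we have $\theta(x,u)=\theta_0(x,u)\le\psi(x+1,u)-\psi(x,u)$. So $\theta$ is finite, nondecreasing in each argument and integrable in $u$.

Put $\tilde\psi(x,u)=\int_0^x\theta(y,u)\dd y$. By left-continuity, $\tilde\psi(x,u)=\psi(x,u)-\psi(0,u)$ for $u\in U_0$ and $x\le m_+(u)$. Hence $\tilde\Psi(q)=\Psi(q)$ whenever $q\le m_+$. In particular, $\tilde\Psi\le0$ on $\cA$, and $\tilde\Psi(q)=0$ if $\rho(q)=0$.

For $y>0$ and $t$ close to $1$, \eqref{eq:mean} gives $\tilde\Psi(y1_{(t,1)})=\Psi(y1_{(t,1)})>0$. So $\theta(y,u)>0$ for $u$ close to $1$. Finally let $\rho(q)=0$ and $s>0$. Since $\sup q\ge0$, we have $q>-s/4$ on some interval $(t,1)$. Therefore
\[
\tilde\Psi(q+s)=\tilde\Psi(q+s)-\tilde\Psi(q)\ge\frac s2\int_t^1\theta(s/4,u)\dd u>0 .
\]
Thus $\tilde\psi$ represents $\rho$, which proves (iii). \qed

\end{document}
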